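# Reduction of Order Makes the Training of Wide ReLU Networks Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduction of order turns a differential equation into a first-order system, whose least-squares loss makes sense for ReLU networks. We ask whether gradient descent with automatic differentiation can then train such a network. For wide networks in the tangent kernel scaling, the answer is no for the heat equation in every dimension, and for the wave and Poisson equations in dimension at least two. In the limit of large width, the expected loss, averaged over the run, grows faster than every power of the training time. This holds for every depth, every batch size, every bounded sequence of learning rates with divergent sum, all positive loss weights, and all initial, boundary and observation data. The cause is a high-frequency instability, and it yields a necessary stability condition for every linear first-order system. The transport equation satisfies this condition, and with one hidden layer the limiting flow for its residual loss converges.

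## 1. Introduction

Jo, Son, Hwang and Kim [1] solve differential equations with a Deep Neural Network (DNN) by combining Automatic Differentiation (AD), reduction of order and a gradient method. After reduction of order, each of their four test problems (transport, heat, wave and Lotka–Volterra) has a loss containing only first derivatives. The Rectified Linear Unit (ReLU) is therefore an admissible activation in all four. Yet their Table 2 lists it for the transport equation only. Could their training algorithm have used it for the other three?

The obstacle is not approximation, since ReLU networks approximate smooth functions together with their first derivatives. We show that there is an obstacle of a different kind: training has a stability condition of its own.

There are three contributions. First, we attach to each linear first-order system an explicit matrix symbol, and prove that training of wide ReLU networks diverges if this symbol has a non-real eigenvalue at one point. This covers the reduced heat equation and the linearized Lotka–Volterra system. Second, the reduced wave and Poisson equations pass this test, but we prove that they diverge too, through a lower-order coupling between the solution and its auxiliary gradient. Third, for one hidden layer we determine which constant-coefficient systems without zeroth-order terms always have a decreasing residual in the limiting flow. The transport equation is one of them.

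The rest of this section reviews earlier work and formulates the problem. Section 2 specifies the network and the algorithm, Section 3 proves the general divergence theorem, and Section 4 applies it to the four equations. Section 5 concludes.

### 1.1 Background

First-order least-squares losses for neural networks were also developed in [2, 3]. Training of wide networks is usually analysed through the neural tangent kernel [4]. For differential equations and sufficiently smooth activations, the kernel is symmetric and positive semidefinite, and this underlies the analyses and convergence theorems in [5, 6, 7].

For ReLU, AD misses the Dirac terms created when a kink moves. Rowan [8] and Baharlouei et al. [9] identified the resulting bias in the Deep Ritz method, and the experiments in [8] show that it pushes a network away from the exact solution. For a least-squares loss, however, the AD gradient vanishes whenever the residual does. The solution remains an equilibrium, so the existence of a bias does not decide whether training succeeds.

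Non-symmetric tangent kernels were studied by Eilers, Memmesheimer and Goedeke [10] for surrogate gradients. Their training theorem assumes that the symmetric part of the kernel is positive definite. Yin et al. [11] found both descent and instability for straight-through estimators in a regression model with Gaussian inputs. We know of no earlier theorem deciding stability for the reduced equations considered here.

Our passage to infinite width uses standard tools: Yang's Master Theorem [12], the arc-cosine formulas [13], and a count of changed activations as in [14]. Lemmas 3.3 and 3.4 are related to the analyses of ReLU kernels in [15, 16]. The use of growing wave packets comes from the work of Lax [17] and Mizohata [18] on the Cauchy problem. The rescaling at a multiple eigenvalue follows an idea of Ivrii and Petkov [19]. Here the evolution variable is training time.

### 1.2 Problem formulation

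Let $Q\subset\mathbb R^n$ be bounded and open. For evolution equations, $Q=(0,T)\times\Omega$ with $\Omega\subset\mathbb R^d$, and $z=(t,x)$. We consider an unknown $U$ with values in $\mathbb R^k$ and the problem

$$
\mathcal LU:=\sum_{i=1}^nA_i(z)\partial_iU+C(z)U=f\ \text{ in }Q,\qquad BU=g\ \text{ on }\Gamma. \tag{1.1}
$$

The real matrices $A_i,C$ are smooth near $\overline Q$ and need not be square, and $f\in L^2(Q)$. The set $\Gamma\subset\overline Q$ is compact, has empty interior, and carries a finite measure $\nu$. The matrix $B$ is bounded and measurable, and $g\in L^2(\nu)$.

Thus $\Gamma$ may consist of the initial slice, the lateral boundary and finitely many observation points, with arbitrary weights. The model parameters are fixed, as in Algorithm 1 of [1], which updates only weights and biases. In particular, they may have their true values.

We write $\langle\cdot,\cdot\rangle$ for the $L^2(Q)$ pairing, and $\mathcal L^*$ for the formal adjoint of $\mathcal L$. In estimates, $c$ and $C$ also denote positive constants.

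## 2. Methodology

### 2.1 DNN architecture

The network has $L\ge1$ hidden layers of width $m$ and activation $\sigma(s)=\max(s,0)$:

$$
X^0=z,\qquad p^l=W^lX^{l-1}+b^l,\qquad X^l=\sqrt{2/m}\,\sigma(p^l),\qquad U=p^{L+1}.
$$

The vector $\theta$ collects all weights and biases. The entries of its initial value $\theta_0$ are independent standard Gaussians.

Let $H^l=\operatorname{diag}(1_{p^l>0})$ be the matrix of *gates*. AD treats the gates as constants. Define

$$
\begin{aligned}
X_i^0&=e_i,& X_i^l&=\sqrt{2/m}\,H^lW^lX_i^{l-1},\\
Y_c^{L+1}&=e_c,& Y_c^l&=\sqrt{2/m}\,H^l(W^{l+1})^TY_c^{l+1}.
\end{aligned}
$$

Then $\partial_iU=W^{L+1}X_i^L$ almost everywhere. Let $\mathcal J_0(z;\theta)$ and $\mathcal J_i(z;\theta)$ be the AD Jacobians of $U(z)$ and $\partial_iU(z)$ with respect to $\theta$. In row $c$, their blocks for layer $l$ are, respectively,

$$
Y_c^l\otimes(X^{l-1},1)\qquad\text{and}\qquad Y_c^l\otimes(X_i^{l-1},0). \tag{2.1}
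$$

### 2.2 Loss function

Let $U_j$ be the network after $j$ steps, and put $r_j=\mathcal LU_j-f$. Its loss is

$$
\mathrm{Loss}_j=\int_Q|r_j|^2\,dz+\int_\Gamma|BU_j-g|^2\,d\nu .
$$

**Algorithm 1 (Training).** For $j=0,1,\dots$:

1. Form $\widehat{\mathrm{Loss}}_j$ by replacing each integral with its unbiased Monte Carlo estimate. The points are fresh and independent, and are drawn from the normalized measure of integration.
2. Set $\theta_{j+1}=\theta_j-\frac12\eta_j\nabla_\theta\widehat{\mathrm{Loss}}_j$, with the gradient computed by AD.

The batch sizes are arbitrary. The parts of $\Gamma$ may be sampled separately, and any integral may instead be evaluated exactly. The learning rates $\eta_j>0$ are deterministic, bounded and independent of $m$, and their sum diverges. Put

$$
\tau_s=\sum_{j<s}\eta_j,\qquad \overline{\mathrm{Loss}}_s=\frac1{\tau_s}\sum_{j<s}\eta_j\,\mathrm{Loss}_j .
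$$

**Definition 2.1.** Training *diverges* if, for every $N\geq1$ and all sufficiently large $s$,

$$
\liminf_{m\to\infty}\mathbb E\,\overline{\mathrm{Loss}}_s\ge\tau_s^N, \tag{2.2}
$$

and if, when all integrals are evaluated exactly, also

$$
\limsup_{m\to\infty}\mathbb P\big(\overline{\mathrm{Loss}}_s\le\tau_s^N\big)\le\tau_s^{-N}. \tag{2.3}
$$

## 3. Theoretical result

The proof has two stages. We first describe one training step of a wide network, tested against a fixed function. We then construct test functions that grow rapidly when training is run backwards, and compare them with the random initial network.

### 3.1 Wide networks

Let $\Sigma_1(z,z')=1+z\cdot z'$. Given $\Sigma_l$, let $Z_l$ be the centred Gaussian process with this covariance, and let $\cos\vartheta_l$ be the correlation of $Z_l(z)$ and $Z_l(z')$, with $0\le\vartheta_l\le\pi$. Define

$$
\begin{aligned}
\Sigma_{l+1}&=1+2\,\mathbb E\,\sigma(Z_l(z))\sigma(Z_l(z'))\\
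&=1+\Sigma_l+\tfrac1\pi\sqrt{(l+|z|^2)(l+|z'|^2)}\,(\sin\vartheta_l-\vartheta_l\cos\vartheta_l).
\end{aligned} \tag{3.1}
$$

The second line is the formula of [13], together with $\Sigma_l(z,z)=l+|z|^2$. Set $\Pi_l=\prod_{l'=l}^L(1-\vartheta_{l'}/\pi)$, with $\Pi_{L+1}=1$, and

$$
\Theta_0=\sum_{l=1}^{L+1}\Sigma_l\Pi_l,\qquad \Theta_i=\sum_{l=1}^{L+1}(\partial_{z_i'}\Sigma_l)\,\Pi_l\quad(1\le i\le n). \tag{3.2}
$$

Here $\Theta_0$ is the usual tangent kernel. The kernel $\Theta_i$ differs from $\partial_{z_i'}\Theta_0$ because $\Pi_l$ is not differentiated. All these kernels are locally bounded. Define

$$
\mathcal K_i\psi(z')=\int_Q\Theta_i(z,z')\psi(z)\,dz,\qquad \mathcal G\psi=C\mathcal K_0\psi+\sum_{i=1}^nA_i\mathcal K_i\psi,
$$

$$
I_j(\psi)=\int_Qr_j\cdot\mathcal G\psi\,dz+\int_\Gamma(BU_j-g)\cdot B\mathcal K_0\psi\,d\nu .
$$

Let $\widehat I_j(\psi)$ be the estimate of $I_j(\psi)$ from the $j$th minibatch.

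We quote the following special case of the Master Theorem in [12]. Its hypothesis holds because the output weights are independent, centred, and not used in the hidden layers.

**Theorem 3.1 (Yang).** Fix finitely many inputs and $l\le L$. At $\theta_0$, consider the vectors $p^l$, $W^lX_i^{l-1}$ and $(W^{l+1})^TY_c^{l+1}$ at these inputs. The average over the $m$ coordinates of any polynomially bounded function of their entries converges in probability to its expectation under a centred Gaussian law. Under this law, the third family is independent of the first two. The covariances within the first two families are the limits of the inner products of the vectors $(X^{l-1},1)$ and $(X_i^{l-1},0)$. Those within the third are the limits of the inner products of the $Y_c^{l+1}$.

**Lemma 3.2.** Fix $j$, $R$ and a bounded measurable $\psi:Q\to\mathbb R^k$. As $m\to\infty$,

$$
1_{\{\max_{i\le j}\mathrm{Loss}_i\le R\}}\Big(\langle U_{j+1}-U_j,\psi\rangle+\eta_j\widehat I_j(\psi)\Big)\to0\quad\text{in probability.}
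$$

*Proof.* **Initialization.** By induction, $Z_l$ is differentiable in mean square, and $\sigma(Z_l)$ has derivative $1_{Z_l>0}\partial_iZ_l$. Theorem 3.1, applied layer by layer, shows that the limiting law of $(p^l,W^lX_i^{l-1})$ is that of $(Z_l,\partial_iZ_l)$. Since $2\mathbb P(Z_l(z)>0,Z_l(z')>0)=1-\vartheta_l/\pi$, it also gives $Y_c^l(z)\cdot Y_{c'}^l(z')\to\delta_{cc'}\Pi_l$. By (2.1),

$$
\mathcal J_0(z;\theta_0)\mathcal J_i(z';\theta_0)^T\to\Theta_i(z,z')\,\mathrm{Id}\qquad(0\le i\le n) \tag{3.3}
$$

in probability.

**Perturbation.** Let $\mathcal E$ be the event that all initial $W^l,b^l$ have operator norm at most $3\sqrt m$. Its probability tends to one. On $\mathcal E$, the recursions of Section 2.1 bound $X^l,X_i^l,Y_c^l$, and hence $\mathcal J_i$, by a constant. This bound is uniform in $z\in\overline Q$ and $|\theta-\theta_0|\le\sqrt m$.

Fix $z$ and $R'$, and let $|\theta-\theta_0|\le R'$. By induction on $l$, the vector $p^l$ changes by at most $CR'$ in Euclidean norm. So, for any $\varepsilon>0$, a gate can change only at a coordinate where initially $|p^l|\le\varepsilon$, or at one of at most $(CR'/\varepsilon)^2$ other coordinates. By Theorem 3.1, the fraction of changed gates tends to zero in probability, uniformly in $\theta$.

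The empirical fourth moments of the initial vectors $W^lX_i^{l-1}$ and $(W^{l+1})^TY_c^{l+1}$ converge. By Cauchy–Schwarz, their restrictions to the changed gates have norm $o(\sqrt m)$ in probability. Induction through the layers now shows that the changes of $X^l,X_i^l,Y_c^l$ tend to zero. Together with (3.3), this proves that

$$
\omega_m(z,z')=1_{\mathcal E}\max_i\sup_{|\theta-\theta_0|,|\theta'-\theta_0|\le R'}\big\|\mathcal J_0(z;\theta)\mathcal J_i(z';\theta')^T-\Theta_i(z,z')\mathrm{Id}\big\|
$$

tends to zero in probability for each $(z,z')$. It is uniformly bounded for large $m$, and it is independent of the minibatches.

**One step.** By Markov's inequality, the minibatch losses up to step $j$ are tight on the event in the statement. On $\mathcal E$, step $i$ has length at most $C\eta_i\widehat{\mathrm{Loss}}_i^{1/2}$ while $|\theta_i-\theta_0|\le\sqrt m$. Hence, outside an event of arbitrarily small probability, $\theta_0,\dots,\theta_{j+1}$ lie in a ball of fixed radius $R'$ about $\theta_0$.

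Along the segment from $\theta_j$ to $\theta_{j+1}$, each preactivation is piecewise polynomial. On each of finitely many open pieces it has a fixed sign or vanishes identically, so the AD chain rule is valid there. Thus

$$
U_{j+1}(z)-U_j(z)=\int_0^1\mathcal J_0\big(z;\theta_j+u(\theta_{j+1}-\theta_j)\big)(\theta_{j+1}-\theta_j)\,du .
$$

Insert the update rule and pair with $\psi$. By Cauchy–Schwarz, the error in the statement is at most $C\widehat{\mathrm{Loss}}_j^{1/2}$ times the $L^2$ norm of $\omega_m$, taken over $z\in Q$ and $z'$ in the minibatch. The expected square of that norm tends to zero by dominated convergence. ∎

The next lemma shows that the initialization excites every test function.

**Lemma 3.3.** For $\psi\in C_c^\infty(Q;\mathbb R^k)$,

$$
V(\psi):=\iint\Sigma_{L+1}(z,z')\,\psi(z)\cdot\psi(z')\,dz\,dz'\ \ge\ c\,\|\psi\|_{H^{-n-3}(\mathbb R^n)}^2,
$$

where $c>0$ depends only on $Q$ and $L$.

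*Proof.* Since $\sigma(s)=(s+|s|)/2$, we have $\Sigma_{l+1}=1+\frac12\Sigma_l+\frac12\mathbb E|Z_l(z)||Z_l(z')|$. Each term is a positive semidefinite kernel. Therefore

$$
V(\psi)\ge2^{-L}\,\mathbb E|\Psi(w,b)|^2,\qquad\Psi(w,b)=\int|w\cdot z+b|\,\psi(z)\,dz,
$$

where $(w,b)$ is standard Gaussian.

Let $\chi\in C_c^\infty(\mathbb R)$ equal one for $|b|\le\sup_Q|z|$. For $|w|=1$ and $\rho\geq0$, two integrations by parts give

$$
\int\Psi(w,b)\,\partial_b^2\big(e^{i\rho b}\chi(b)\big)\,db=2\widehat\psi(\rho w).
$$

Cauchy–Schwarz and the homogeneity of $\Psi$ yield $\int_{|w|=1}|\widehat\psi(\rho w)|^2dw\le C(1+\rho)^4\,\mathbb E|\Psi|^2$. Multiply by $\rho^{n-1}(1+\rho^2)^{-n-3}$ and integrate in $\rho$. ∎

### 3.2 High-frequency instability

For $z_0\in Q$, $\zeta\neq0$, small $h>0$ and a smooth amplitude $\alpha$ supported in the unit ball, put

$$
S_h\alpha(z)=e^{i\zeta\cdot(z-z_0)/h^3}\alpha(y),\qquad y=(z-z_0)/h .
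$$

**Lemma 3.4.** The $\mathcal K_i$ are classical pseudodifferential operators of order $-n-1$. Their principal symbols are $\mu\kappa$ for $i=0$ and $z_i\kappa$ for $i\ge1$, where $\kappa(z,\zeta)$ and $\mu(z,\zeta)$ are smooth for $\zeta\ne0$ and

$$
\kappa>0,\qquad |z|^2+1\le\mu\le|z|^2+L .
$$

Each $h^{-3n-3}S_h^{-1}\mathcal K_iS_h$ has an expansion in nonnegative integer powers of $h$, whose coefficients are differential operators in $y$. Modulo $h^2$, it is multiplication by the principal symbol at $(z_0+hy,\zeta)$. For each $J$, a finite truncation approximates $\mathcal K_iS_h\alpha$ in $C^1(\overline Q)$ with error at most $C_Jh^J\|\alpha\|_{C^{r_J}}$, for some $r_J$.

*Proof.* For $z\ne z'$, the pair $(Z_l(z),Z_l(z'))$ is nondegenerate, by induction on $l$. So all kernels are smooth off the diagonal.

Near the diagonal write $z=z'+\rho e$ with $|e|=1$. Let $O(\rho^r)$ denote $\rho^r$ times a function of $(z',\rho,e)$ that is smooth up to $\rho=0$. We claim that

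$$
\Sigma_l=l+z\cdot z'+O(\rho^3).
$$

This is clear for $l=1$. If it holds for $l$, then

$$
(l+|z|^2)(l+|z'|^2)-\Sigma_l^2=\rho^2\big(l+|z'|^2-(z'\cdot e)^2+O(\rho)\big).
$$

Hence $\vartheta_l=|z-z'|_l+O(\rho^2)$, where $|\cdot|_l$ is a Euclidean norm depending smoothly on $z'$. Since $\sin\vartheta-\vartheta\cos\vartheta$ vanishes to third order, (3.1) gives the claim for $l+1$. It follows that

$$
\partial_{z_i'}\Sigma_l=z_i+O(\rho^2),\qquad\Pi_l=1-\frac1\pi\sum_{l'=l}^L|z-z'|_{l'}+O(\rho^2).
$$

Taylor expansion in $\rho$ writes each $\Theta_i$ as a sum of terms homogeneous in $z-z'$, plus a remainder of arbitrarily high smoothness. Such a kernel defines a classical pseudodifferential operator, whose symbol is found by taking the Fourier transform term by term [20, §18.2]. Polynomial terms do not contribute. The Fourier transform of $-|\cdot|_l$ is positive away from zero and homogeneous of degree $-n-1$. So $\Pi_l$ has a principal symbol $\kappa_l>0$ for $l\le L$. By (3.2), the symbols are as stated, with

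$$
\kappa=\sum_{l=1}^L\kappa_l,\qquad\mu\kappa=\sum_{l=1}^L(|z|^2+l)\kappa_l .
$$

Finally, Taylor expand the full symbols about $(z_0,h^{-3}\zeta)$, as in the usual formula for the action on an oscillating function [20, §18.1]. Each derivative falling on $\alpha$ carries a factor $h^3h^{-1}=h^2$, and each drop in the order of the symbol carries a factor $h^3$. This gives the expansion and its remainder bound. ∎

In particular, $S_h^{-1}\mathcal L^*\mathcal GS_h$ has an expansion in integer powers of $h$.

**Definition 3.5.** System (1.1) has an *unstable point* if there are $z_0\in Q\setminus\Gamma$, $\zeta\ne0$, an integer $q\ge1$ and matrices $D_h$ such that

$$
D_h^{-1}S_h^{-1}\mathcal L^*\mathcal GS_hD_h\sim h^q\big(M(y)+hP_1+h^2P_2+\cdots\big). \tag{3.4}
$$

Here $D_h$ is a constant invertible matrix times a diagonal matrix with diagonal entries in $\{1,h,h^2\}$. The $P_l$ are differential operators, $M(y)$ is a matrix, and $M(0)$ is required to have an eigenvalue with negative real part.

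**Lemma 3.6.** Suppose that there is an unstable point, and fix $N$. For all large $s$ there are real vector functions $\varphi_0,\dots,\varphi_{s-1}\in C_c^\infty(Q)$ such that

$$
\psi_j=-\sum_{i=j}^{s-1}\eta_i\mathcal L^*\varphi_i\qquad(0\le j\le s)
$$

satisfy $\|\psi_0\|_{H^{-n-3}}\ge\tau_s^N$ and

$$
\sup_Q|\mathcal G\psi_{j+1}-\varphi_j|+\sup_\Gamma|\mathcal K_0\psi_{j+1}|\le1\qquad(0\le j<s). \tag{3.5}
$$

*Proof.* **Choice of constants.** Let $\Lambda$ be an eigenvalue of $M(0)$ with smallest real part, and write $\operatorname{Re}\Lambda=-\gamma<0$. Fix a large $\beta$. Choose $0<\delta<\gamma/2$ with $3\delta\beta\le\frac12$, and an integer $J\ge(\gamma+2\delta)\beta$. Constants below may depend on these choices, but not on $s$.

The Jordan form of $M(0)$ gives a Hermitian norm for which $\operatorname{Re}(-M(0)v,v)\le(\gamma+\delta/2)|v|^2$. Hence, for $y$ in a small ball $\mathcal B$ about zero and all small $\varepsilon\ge0$,

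$$
\|\mathrm{Id}-\varepsilon M(y)\|\le e^{(\gamma+\delta)\varepsilon},\qquad|1-\varepsilon\Lambda|\ge e^{(\gamma-\delta)\varepsilon}. \tag{3.6}
$$

Define $h\in(0,1)$ by $h^q\tau_s=\beta\log(1/h)$. Then $h\to0$ as $s\to\infty$, and eventually $\tau_s\le h^{-q-1}$. Put $\varepsilon_j=h^q\eta_j$ and $\ell_j=\sum_{i=j}^{s-1}\varepsilon_i$, so that $\ell_0=\beta\log(1/h)$.

**Amplitudes.** Choose $\alpha_s^0\in C_c^\infty(\mathcal B)$, independent of $s$, whose value at zero is a unit eigenvector for $\Lambda$. Set $\alpha_s^l=0$ for $1\le l\le J$, and solve backwards in $j$:

$$
\alpha_j^l=(\mathrm{Id}-\varepsilon_jM)\alpha_{j+1}^l-\varepsilon_j\sum_{i=1}^lP_i\alpha_{j+1}^{l-i}\qquad(0\le l\le J).
$$

After $r$ differentiations, the source terms contain only lower derivatives of $\alpha^l$ and derivatives of $\alpha^0,\dots,\alpha^{l-1}$. Apply (3.6) and the discrete Duhamel formula, with induction on $l$ and, for fixed $l$, on $r$. This gives

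$$
\|\alpha_j^l\|_{C^r}\le C_{l,r}(1+\ell_j)^{C_{l,r}}e^{(\gamma+\delta)\ell_j}\le C_{l,r}'\,h^{-(\gamma+2\delta)\beta}. \tag{3.7}
$$

Put $\alpha_j=\sum_{l=0}^Jh^l\alpha_j^l$. By (3.7) and the choice of $J$,

$$
\alpha_j=\alpha_{j+1}-\varepsilon_j\Big(M+\sum_{i=1}^Jh^iP_i\Big)\alpha_{j+1}+O(\varepsilon_j). \tag{3.8}
$$

**Errors.** Let $\widetilde\psi_j=S_hD_h\alpha_j$. Let $\varphi_j$ be a sufficiently long truncation of the expansion of $\mathcal G\widetilde\psi_{j+1}$. Every term of this expansion, and of that of $\mathcal K_0\widetilde\psi_{j+1}$, is supported in $z_0+h\mathcal B\subset Q\setminus\Gamma$. Lemma 3.4, (3.4), (3.7) and (3.8) give the uniform estimates

$$
\mathcal G\widetilde\psi_{j+1}-\varphi_j=O(1),\qquad\mathcal K_0\widetilde\psi_{j+1}|_\Gamma=O(1),\qquad\widetilde\psi_j=\widetilde\psi_{j+1}-\eta_j\mathcal L^*\varphi_j+O(\eta_j).
$$

Since $\widetilde\psi_s=O(1)$, summation gives $\psi_j=\widetilde\psi_j+O(\tau_s)$. The kernels are bounded, so the left side of (3.5) is at most $C\tau_s$.

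**Growth.** Put $G=h^{-(\gamma-\delta)\beta}$. By (3.6), $|\alpha_0^0(0)|\ge G$. By (3.7), $\|\alpha_0^l\|_{C^r}\le CGh^{-1/2}$. Therefore $|\alpha_0(0)|\ge G/2$ for small $h$, and $|\alpha_0|\ge G/4$ on a ball of radius $ch^{1/2}$. It follows that

$$
\|\widetilde\psi_0\|_{L^2}^2\ge cG^2h^{4+3n/2},\qquad\|\widetilde\psi_0\|_{H^{n+3}}\le CGh^{-3n-10}.
$$

By duality, the $H^{-n-3}$ norm is at least the quotient of these two quantities. Thus

$$
\|\psi_0\|_{H^{-n-3}}\ge c\,h^{5n+14-\gamma\beta/2}-C\tau_s .
$$

If $\beta$ was chosen large enough in terms of $N,n,q,\gamma$, this exceeds $\tau_s^{N+2}$ for large $s$. Divide all functions by $C\tau_s$. The operators are real, so we may keep either the real or the imaginary parts, whichever gives the larger norm of $\psi_0$. ∎

**Theorem 3.7.** If (1.1) has an unstable point, then training diverges.

*Proof.* Apply Lemma 3.6 with $2N+2$ in place of $N$. The resulting functions do not depend on $m$. Since $U_j$ is Lipschitz,

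$$
\langle U_{j+1},\psi_{j+1}\rangle-\langle U_j,\psi_j\rangle=\langle U_{j+1}-U_j,\psi_{j+1}\rangle+\eta_j\langle r_j+f,\varphi_j\rangle .
$$

Put $\Xi=\langle U_0,\psi_0\rangle$ and $c_s=\sum_{j<s}\eta_j\langle f,\varphi_j\rangle$. Summing over $j$ and using $\psi_s=0$, we obtain

$$
\Xi+c_s=E_1+E_2+E_3, \tag{3.9}
$$

where

$$
E_1=\sum_{j<s}\eta_j\big(I_j(\psi_{j+1})-\langle r_j,\varphi_j\rangle\big),\qquad E_2=\sum_{j<s}\eta_j(\widehat I_j-I_j)(\psi_{j+1}).
$$

By Lemma 3.2, $E_3\,1_{\{\overline{\mathrm{Loss}}_s\le R\}}\to0$ in probability for each $R$. By (3.5), $|E_1|\le C\tau_s\overline{\mathrm{Loss}}_s^{1/2}$, with $C$ independent of $s$ and $m$.

Given the initial hidden layers, $\Xi$ is a centred Gaussian. Its conditional variance $V_m$ tends to $V(\psi_0)$ in probability, by Theorem 3.1 and dominated convergence on $\mathcal E$. Lemma 3.3 gives $V(\psi_0)^{1/2}\ge c\tau_s^{2N+2}$. Also $\mathbb E\,\Xi^2$ is bounded in $m$, because $\mathbb E|X^L(z)|^2=|z|^2+L$.

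To prove (2.2), we may assume that the lower limit is finite and pass to a subsequence attaining it. Then $E_1$ and $E_2$ are bounded in $L^2(\mathbb P)$, and so is $E_3$, by (3.9). The losses are tight, so $E_3\to0$ in probability, and hence in $L^1(\mathbb P)$. The minibatches are fresh, so $\mathbb E[E_2\mid\theta_0]=0$. Conditioning (3.9) on $\theta_0$ gives

$$
\sqrt{2/\pi}\;\mathbb EV_m^{1/2}\le\mathbb E|\Xi+c_s|\le C\tau_s\big(\mathbb E\,\overline{\mathrm{Loss}}_s\big)^{1/2}+o(1).
$$

Fatou's lemma yields (2.2) for large $s$.

With exact integrals, $E_2=0$. On the event $\overline{\mathrm{Loss}}_s\le\tau_s^N$, (3.9) then confines $\Xi$ to a fixed interval of length $C\tau_s^{1+N/2}$, apart from an event whose probability tends to zero. The bound on the Gaussian density shows that the upper limit in (2.3) is at most $C\tau_s^{1+N/2}/\tau_s^{2N+2}$. This proves (2.3). ∎

**Corollary 3.8.** Put $A(z,\zeta)=\sum_i\zeta_iA_i(z)$ and

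$$
\mathcal M(z,\zeta)=A(z,\zeta)^T\big(A(z,z)+\mu(z,\zeta)\,C(z)\big). \tag{3.10}
$$

If this real matrix has a non-real eigenvalue for some $z\in Q$ and $\zeta\neq0$, then training diverges.

*Proof.* By continuity we may move the point to $z_0\in Q\setminus\Gamma$. By Lemma 3.4, (3.4) holds with $D_h=\mathrm{Id}$, $q=3n$ and $M=-i\kappa(z_0,\zeta)\mathcal M(z_0,\zeta)$. Non-real eigenvalues of $\mathcal M$ come in conjugate pairs, so $M$ has an eigenvalue with negative real part. ∎

**Remark 3.9.** The test functions are supported near one interior point. This is why no choice of initial, boundary or observation terms can prevent the divergence.

## 4. Examples

We now treat the four equations of [1]. Below, $a>0$ is constant, and $\lambda_1,\lambda_2$ are arbitrary loss weights, smooth and positive near $\overline Q$. The divergence statements hold for every depth and for all $f,\Gamma,\nu,B,g$ allowed in Section 1.2.

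### 4.1 Transport equation

For a scalar equation, $\mathcal M$ is a real number, so Corollary 3.8 never applies. With one hidden layer we can say more. Without the term on $\Gamma$, the continuous-time form of the recursion in Lemma 3.2 is $\dot r=-\mathcal Ar$, where $\mathcal A=\mathcal L\mathcal G^*$. The $\Theta_i$ are locally Lipschitz by the proof of Lemma 3.4, so $\mathcal A$ has a bounded kernel and is compact on $L^2(Q)$.

**Theorem 4.1.** Let $L=1$, $C=0$, and let the $A_i$ be constant. Then $\langle\mathcal Ar,r\rangle\ge0$ for all $r$ if and only if every $A_iA_j^T$ is symmetric. For $\mathcal L=\partial_t+a\partial_x$, the norm $\|e^{-\tau\mathcal A}r\|_{L^2}$ decreases to zero as $\tau\to\infty$, for every $r\in L^2(Q)$.

*Proof.* Write $A(w)=\sum w_iA_i$. The principal symbol of $\mathcal A$ is $i\kappa A(\zeta)A(z)^T$. Its Hermitian part is odd in $\zeta$, so it must vanish if the quadratic form is nonnegative. Since $Q$ is open, this forces $A_iA_j^T=A_jA_i^T$.

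Conversely, assume this symmetry. For $r\in C_c^\infty(Q)$, put $R(w,b)=\int_{w\cdot z+b>0}r\,dz$. This function is smooth away from the origin and homogeneous of degree zero. With $(w,b)$ standard Gaussian, (3.2) gives

$$
\mathcal G^*r(z)=2\,\mathbb E\big[1_{w\cdot z+b>0}\,A(z)^TR+\sigma(w\cdot z+b)A(w)^TR\big].
$$

Apply $\mathcal L$, pair with $r$, and use $z_i\partial_{z_j}1_{w\cdot z+b>0}=w_j\partial_{w_i}1_{w\cdot z+b>0}$. We obtain

$$
\langle\mathcal Ar,r\rangle=2\,\mathbb E\Big[\sum_i|A_i^TR|^2+\sum_{i,j}w_j(A_j^T\partial_{w_i}R)\cdot A_i^TR+|A(w)^TR|^2\Big].
$$

By symmetry, the middle sum equals $\frac12\sum_{i,j}w_j\partial_{w_i}(A_j^TR\cdot A_i^TR)$. Gaussian integration by parts replaces $w_j\partial_{w_i}$ with $w_iw_j-\delta_{ij}$. Hence

$$
\langle\mathcal Ar,r\rangle=\mathbb E\Big[\sum_i|A_i^TR|^2+3|A(w)^TR|^2\Big]\ge0 .
$$

This identity extends to $L^2(Q)$ by continuity.

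For the transport equation the form vanishes only at $r=0$, since integrals over half-spaces determine $r$. Along a trajectory $r(\tau)$, the norm decreases, and $\langle\mathcal Ar,r\rangle$ is integrable and Lipschitz in $\tau$. So the form tends to zero, and $r(\tau)\to0$ weakly. By compactness, $e^{-\tau\mathcal A}\mathcal Ar(0)=\mathcal Ar(\tau)\to0$ strongly. The range of $\mathcal A$ is dense because $\mathcal A^*$ is injective, and the semigroup is contractive. The claim follows. ∎

### 4.2 Heat equation

With $v=\nabla_xu$, the equation $u_t=a^2\Delta u$ becomes

$$
\mathcal L(u,v)=\Big(\sqrt{\lambda_1}\,(\nabla_xu-v),\ \sqrt{\lambda_2}\,(\partial_tu-a^2\operatorname{div}_xv)\Big). \tag{4.1}
$$

**Theorem 4.2.** For every $d\ge1$, $a>0$, $T>0$ and $\Omega$, training on (4.1) diverges.

*Proof.* Choose $x\in\Omega\setminus\{0\}$, and then $t>0$ so small that $t(|z|^2+L)<a^2|x|^2$. Put $e=x/|x|$ and $\zeta=(\omega,e)$. The span of $(1,0)$ and $(0,e)$ is invariant under $\mathcal M(z,\zeta)$, which acts there as

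$$
\begin{pmatrix}\lambda_1|x|+\lambda_2\omega t&-\lambda_1\mu-\lambda_2a^2\omega|x|\\-\lambda_2a^2t&\lambda_2a^4|x|\end{pmatrix}.
$$

The determinant is $\lambda_1\lambda_2a^2(a^2|x|^2-t\mu)$. It is positive for every $\omega$, because $\mu\le|z|^2+L$. Choose $\omega$ so that the trace vanishes. The two eigenvalues are then nonzero and purely imaginary, and Corollary 3.8 applies. ∎

### 4.3 Wave equation

Let $E=\operatorname{diag}(1,-a^2,\dots,-a^2)$ for the wave equation, and $E=\mathrm{Id}$ for the Poisson equation. With $v=\nabla_zu$, both become

$$
\mathcal L(u,v)=\Big(\sqrt{\lambda_1}\,(\nabla u-v),\ \sqrt{\lambda_2}\,\operatorname{div}(Ev)\Big). \tag{4.2}
$$

Here $\mathcal M$ is block triangular, with real eigenvalues $\lambda_1z\cdot\zeta$, $\lambda_2Ez\cdot E\zeta$ and $0$. Corollary 3.8 gives no information. The instability appears where these eigenvalues coincide.

**Theorem 4.3.** Training on (4.2) diverges for the wave equation with $d\ge2$, and for the Poisson equation with $n\ge2$.

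*Proof.* Choose $z_0\in Q\setminus\Gamma$ and $\zeta$ such that

$$
z_0\cdot\zeta=0,\qquad Ez_0\cdot E\zeta=0,\qquad\zeta\cdot E\zeta\ne0,\qquad z_0\cdot Ez_0\ne0. \tag{4.3}
$$

For the wave equation, take $z_0=(t,x)$ with $t\ne a|x|$, and $\zeta=(0,\xi)$ with $0\ne\xi\perp x$. For the Poisson equation, take $z_0\neq0$ and $0\ne\zeta\perp z_0$.

Write $\mathbf K=(\mathcal K_1,\dots,\mathcal K_n)$. For a scalar function $\psi$ and a vector function $\Psi$,

$$
\mathcal L^*\mathcal G(\psi,\Psi)=(-\operatorname{div}F_1,\ -F_1-E\nabla F_2),
$$

where $F_1=\lambda_1(\mathbf K\psi-\mathcal K_0\Psi)$ and $F_2=\lambda_2\mathbf K\cdot E\Psi$. Define

$$
D_h(\alpha,\alpha',\alpha'')=(\alpha,\ h\alpha'E\zeta+h^2\alpha''),
$$

where $\alpha,\alpha'$ are scalars and $\zeta\cdot\alpha''=0$. This map is invertible because $\zeta\cdot E\zeta\ne0$.

Take $(\psi,\Psi)=S_hD_h(\alpha,\alpha',\alpha'')$, and suppress the common factor $h^{3n+3}S_h$. Then $\nabla$ acts as $ih^{-3}\zeta+h^{-1}\nabla_y$. By Lemma 3.4, $\mathbf K$ acts as $\kappa(z_0+hy,\zeta)(z_0+hy)+O(h^2)$. Using (4.3), and evaluating $\lambda_1,\lambda_2,\kappa,\mu$ at $z_0$, we find

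$$
\begin{aligned}
F_1&=\lambda_1\kappa\,z_0\alpha+O(h),\\
\zeta\cdot F_1&=h\lambda_1\kappa\big((y\cdot\zeta)\alpha-\mu(\zeta\cdot E\zeta)\alpha'\big)+O(h^2),\\
F_2&=h^2\lambda_2\kappa\big((Ey\cdot E\zeta)\alpha'+Ez_0\cdot\alpha''\big)+O(h^3).
\end{aligned}
$$

The two components of $\mathcal L^*\mathcal G(\psi,\Psi)$ are therefore

$$
-ih^{-3}\zeta\cdot F_1+O(h^{-1})\qquad\text{and}\qquad-ih^{-3}F_2\,E\zeta-\lambda_1\kappa\,z_0\alpha+O(h).
$$

Apply $D_h^{-1}$ and recall that $z_0\perp\zeta$. This gives (3.4) with $q=3n+1$, where $M(y)$ is affine in $y$ and

$$
M(0)(\alpha,\alpha',\alpha'')=\kappa\big(i\lambda_1\mu(\zeta\cdot E\zeta)\alpha',\ -i\lambda_2Ez_0\cdot\alpha'',\ -\lambda_1z_0\alpha\big).
$$

This matrix cyclically permutes the three lines spanned by $(1,0,0)$, $(0,0,z_0)$ and $(0,1,0)$. On their span, its cube is the nonzero scalar

$$
-\lambda_1^2\lambda_2\kappa^3\mu\,(\zeta\cdot E\zeta)(z_0\cdot Ez_0).
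$$

All three cube roots of this number are thus eigenvalues, and at least one has negative real part. Theorem 3.7 applies. ∎

**Remark 4.4.** The symmetric hyperbolic form of the wave equation,
$$\mathcal L(p,v)=(\partial_tp+a\operatorname{div}_xv,\ \partial_tv+a\nabla_xp),$$
also diverges when $d\ge2$. Choose $z\in Q$ with $0<t<\rho:=a|x|$. Let $e=x/|x|$, and let $e'\perp e$ be a unit vector. Take $\zeta=(t-\rho,\xi)$ with $a\xi=-\rho e+\sqrt2\,\varepsilon e'$. On the invariant subspace with basis $(1,\pm e)/\sqrt2$ and $(0,e')$,

$$
\mathcal M=\begin{pmatrix}t-2\rho&0&\varepsilon\\0&t&\varepsilon\\\varepsilon&\varepsilon&t-\rho\end{pmatrix}\begin{pmatrix}t+\rho&0&0\\0&t-\rho&0\\0&0&t\end{pmatrix}.
$$

At $\varepsilon=0$, the eigenvalue $t(t-\rho)$ has multiplicity exactly two. For small $\varepsilon>0$ it splits into $t(t-\rho)\pm i\varepsilon\sqrt{t(\rho-t)}+o(\varepsilon)$, so Corollary 3.8 applies. When $d=1$, this system instead satisfies the symmetry condition of Theorem 4.1.

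### 4.4 Lotka–Volterra system

Let $(u,v)$ be a positive periodic solution of $u'=\alpha u-\beta uv$, $v'=\delta uv-\gamma v$, with positive parameters. The linearization along this solution is

$$
\mathcal LU=U'-J(t)U,\qquad J=\begin{pmatrix}\alpha-\beta v&-\beta u\\\delta v&\delta u-\gamma\end{pmatrix}.
$$

**Theorem 4.5.** Training diverges for every linear system $U'-J(t)U=f$ such that $J(t)$ has a non-real eigenvalue at some $t\in(0,T)$. This includes the linearized Lotka–Volterra system when $T$ is at least one period.

*Proof.* Here $\mathcal M=\zeta\,(t\,\mathrm{Id}-\mu J(t))$ with $\mu>0$, so Corollary 3.8 gives the first claim. For the Lotka–Volterra system, the characteristic polynomial of $J$ has discriminant

$$
\big((\log(u/v))'\big)^2-4\beta\delta uv .
$$

By Rolle's theorem, the first term vanishes at some interior point of each period. ∎

### 4.5 Stability condition

The experiments in [1, Section 4.5] indicate that the method is insensitive to the Courant–Friedrichs–Lewy condition. Corollary 3.8 shows that a condition of von Neumann type nevertheless governs the training of wide ReLU networks:

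> For training not to diverge, $\mathcal M(z,\zeta)$ must have real spectrum for all $z\in Q$ and $\zeta\ne0$.

Theorem 4.3 shows that this condition is not sufficient. It involves no mesh size and no learning rate, so reducing either cannot restore it. It does depend on the origin of the input coordinates. For the system in Remark 4.4 it requires $a|x|\le t$ throughout $Q$, which fails on every cylinder $(0,T)\times\Omega$.

## 5. Conclusion

Reduction of order makes the loss well defined for ReLU networks, but it does not make these networks trainable by gradient descent with AD. For the heat equation, and for the wave and Poisson equations in dimension at least two, the averaged expected loss of wide networks grows faster than any power of the training time. Among the four examples of [1], only the transport equation escapes our instability criteria, and it is the only one for which ReLU is listed there.

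The results have the following limits. They concern the tangent kernel scaling, with the width tending to infinity first, and they give no explicit width or onset time. They cover gradient descent with fixed model parameters, whereas the experiments in [1] use Adam and also fit the parameters. The Lotka–Volterra system is treated after linearization. Theorem 4.1 concerns the limiting flow for the residual term alone, and we have not proved convergence for the transport equation with initial and boundary penalties.
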